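# On-Line Replicator Learning in Multi-Memory Zero-Sum Games: Almost Sure Divergence from Fully Mixed Equilibrium for Generic Initial Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum game with a fully mixed Nash equilibrium, memoryless replicator learners keep their Kullback–Leibler (KL) divergence from the equilibrium constant. Fujimoto, Ariu and Abe observed in simulations that learners who remember past actions move away from the equilibrium instead. This study proves such divergence for an on-line form of their dynamics. Rounds are played at Poisson times, and between rounds the players follow the exact replicator flow at the state currently in memory. Without memory, this process is the ordinary replicator dynamics. With any common memory length $n\ge1$, we show that the KL divergence tends to infinity almost surely. This holds for every nonconstant zero-sum game with a fully mixed equilibrium, every finite speed of play, and all fully mixed initial strategies outside an algebraic set of codimension at least two. The proof shows that learning preserves a volume, that memory destroys every conserved quantity of the state-wise flows, and that the resulting process is transient, like a random walk in three dimensions. The divergence theorem does not cover the deterministic limit of infinitely fast play.

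## 1 Introduction

Zero-sum games are a basic test for multi-agent learning. When such a game has a fully mixed Nash equilibrium, the replicator dynamics conserve the KL divergence from it. Trajectories therefore neither approach the equilibrium nor reach the boundary of the strategy space, and almost all of them are recurrent [Piliouras and Shamma, 2014; Mertikopoulos et al., 2018].

Fujimoto et al. [2023] asked what happens when both players condition their actions on the last $n$ rounds. They introduced the multi-memory replicator dynamics (MMRD) and expanded them around the equilibrium of one-memory two-action games. They suggested that no conserved quantity survives, and they found numerically that strategies drift to the boundary for several numbers of actions and memories. Their later studies prove convergence in certain games with unequal memory lengths [Fujimoto et al., 2024; 2025]. For discounted stochastic games, Geng et al. [2026] showed that value-driven learning without exploration preserves a weighted volume, so that no interior equilibrium is asymptotically stable. This extends a known property of normal-form games [Flokas et al., 2020]. However, the memoryless dynamics also preserve volume, so this property alone cannot distinguish divergence from cycling.

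Divergence has been proved when learning is perturbed in other ways. Finite steps push multiplicative weights toward the boundary [Bailey and Piliouras, 2018]. Noisy payoffs have similar effects [Hofbauer and Imhof, 2009; Engel and Piliouras, 2023; Cauvin et al., 2025], as does random switching between two conservative predator–prey systems [Hening and Strickler, 2019]. These perturbations already break the conservation law without memory. Thus, they do not tell us what memory contributes.

This study isolates the contribution of memory. MMRD average the learning at each memorized state over the stationary distribution of play. We remove this averaging and let the players learn at the state that they actually visit. Expected payoffs and flows remain exact, so the memoryless dynamics are unchanged. Our main result, Theorem 4, concerns any nonconstant zero-sum game with a fully mixed equilibrium. It states that one or more rounds of memory make the KL divergence of this on-line process tend to infinity with probability one, from every fully mixed initial profile outside a set of codimension at least two. The result is global and needs no genericity of the payoffs. In particular, it covers matching pennies and rock-paper-scissors.

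The proof has three steps. Theorem 1 gives an exact invariant measure for strategies and play together. Theorem 2 shows that the state-wise learning flows, run forward and backward, connect almost all profiles. Theorem 3 constructs a transient region near the boundary.

## 2 Preliminary

### 2.1 Two-Player Zero-Sum Game

Players X and Y have finite action sets $\mathcal A$ and $\mathcal B$. At an outcome $(a,b)$, X receives $U(a,b)$ and Y receives $-U(a,b)$.

**Assumption 1** (Nontrivial game with a fully mixed equilibrium). *The matrix $U$ is not constant, and the game has a Nash equilibrium $(x^*,y^*)$ in which every action has positive probability.*

The equilibrium need not be unique. Adding a constant to $U$ does not affect learning, so under Assumption 1 we normalize
$$Uy^*=0,\qquad U^{\mathsf T}x^*=0,\qquad U\neq0. \tag{1}$$
In particular, each player has at least two actions.

### 2.2 Multi-Memory Repeated Game

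A memorized state $s\in\mathcal S=(\mathcal A\times\mathcal B)^n$ lists the last $n$ outcomes, newest first. Unless stated otherwise, $n\ge1$. The outcome $(a,b)$ changes the state $s$ into $abs^-$, where $s^-$ is $s$ without its oldest outcome. We write $u(s)$ for X's payoff at the newest outcome of $s$.

At state $s$, X plays $a$ with probability $x^{a|s}$ and Y plays $b$ with probability $y^{b|s}$. We call $z_s=(x^{\cdot|s},y^{\cdot|s})$ the *block* of $s$. It has dimension $d=|\mathcal A|+|\mathcal B|-2$. A *profile* is $z=(z_s)_{s\in\mathcal S}$, and $\mathcal Z$ is the set of fully mixed profiles.

### 2.3 Formulation as a Markov Chain

A profile defines the transition matrix $P(s,abs^-)=x^{a|s}y^{b|s}$. We call the profile *unichain* if $P$ has one recurrent class, and then denote its stationary distribution by $p$. Let $\mathcal I\supset\mathcal Z$ be the set of profiles for which $P$ is irreducible.

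Let $T_s$ be the principal minor of $I-P$ obtained by deleting row and column $s$, and let $T=\sum_sT_s$. The Markov chain tree theorem gives $p_s=T_s/T$. The polynomial $T_s$ is positive on $\mathcal I$ and does not depend on $z_s$.

### 2.4 Distance from Nash Equilibrium

Let $z^*$ be the profile that plays $(x^*,y^*)$ at every state. By Eq. (1), it is a Nash equilibrium of the repeated game. We measure the distance from it by the state-averaged divergence of Fujimoto et al. [2023], summed over the players:
$$D_{\rm KL}(z^*\|z)=\frac1{|\mathcal S|}\sum_s\Big(\sum_a x^{*a}\log\frac{x^{*a}}{x^{a|s}}+\sum_b y^{*b}\log\frac{y^{*b}}{y^{b|s}}\Big).$$
Its sublevel sets are compact subsets of $\mathcal Z$.

## 3 Algorithm

Let $\mathcal V$ be the space of real functions on $\mathcal S$ modulo constants. At a unichain profile, $I-P$ is invertible on $\mathcal V$. We denote its inverse by $\Gamma$.

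**Definition 1** (expected future payoff). *The expected future payoff is $h=\Gamma u\in\mathcal V$.*

On $\mathcal Z$, we have $h=\sum_{k\ge0}(P^ku-p\cdot u)$, which is the quantity used by Fujimoto et al. [2023]. It is a rational function of $z$ with no poles at unichain profiles.

**Definition 2** (state-wise replicator field). *For a function $f$ on $\mathcal S$, let $f_{[s]}$ be the matrix $(f(abs^-))_{a,b}$. Writing $Q=f_{[s]}$ and $z_s=(x,y)$, let $R_s(f)$ be the vector field*
$$\dot x^a=x^a\big((Qy)_a-x^{\mathsf T}Qy\big),\qquad \dot y^b=-y^b\big((Q^{\mathsf T}x)_b-x^{\mathsf T}Qy\big),$$
*which leaves the other blocks fixed. We set $E_s=R_s(h)$ and denote its flow by $\phi_s^t$.*

In this notation, MMRD are
$$\dot z=\sum_s p_s(z)E_s(z). \tag{2}$$
The weights $p_s$ express the assumption that play is infinitely faster than learning. The following process gives play a finite speed $1/\eta$.

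> **Algorithm 1: On-line MMRD**
>
> **Input:** $\eta>0$, a profile $z\in\mathcal Z$, a state $s$
>
> For $k=0,1,2,\dots$:
> 1. Draw an independent exponential time $\tau$ with mean $\eta$.
> 2. Follow $\dot z=E_s(z)$ for time $\tau$.
> 3. X draws $a$ from $x^{\cdot|s}$, and Y independently draws $b$ from $y^{\cdot|s}$.
> 4. Set $s\gets abs^-$.

We write $z(t)$ for the profile at time $t$. The pairs $(z^{(k)},s^{(k)})$ at the beginning of each iteration form a Markov chain, whose transition operator is denoted by $\Pi$.

Averaging line 2 over the stationary distribution gives Eq. (2). The discretized MMRD of Fujimoto et al. [2023] also update only the visited state, with conditional mean increment $\eta E_s+O(\eta^2)$. Algorithm 1 keeps their sampling of states but removes the sampling of the reinforcement and the error of a finite step. For $n=0$, there is one state, with $Q=U$. Then $z(t)$ is exactly the deterministic replicator trajectory, and $D_{\rm KL}$ is constant for every $\eta$.

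## 4 Theoretical Analysis

### 4.1 Conservation of Volume

Let $d\xi$ be the Lebesgue measure in the coordinates $\log(x^{a|s}/x^{a_0|s})$ and $\log(y^{b|s}/y^{b_0|s})$ on $\mathcal Z$. It does not depend on the reference actions $a_0$ and $b_0$. Define
$$\mu=T\,d\xi,\qquad \Lambda_s=T_s\,\mu=p_sT^2d\xi .$$
Let $\Lambda$ be the measure on $\mathcal Z\times\mathcal S$ that equals $\Lambda_s$ on $\mathcal Z\times\{s\}$.

**Theorem 1** (Invariant measure). *In every zero-sum game, each flow $\phi_s^t$ is defined on $\mathcal I$ for all $t\in\mathbb R$ and preserves the supports of strategies. On $\mathcal Z$, it preserves both $\mu$ and $\Lambda_s$. For every $\eta>0$, the measure $\Lambda$ is invariant for $\Pi$.*

*Proof Sketch.* With the other blocks fixed, the stationary payoff is a ratio of two bilinear forms in block $s$. This makes $E_s/p_s$ divergence-free. Hence learning preserves each $\Lambda_s$, while play preserves the weights $p_s$. See Appendix A.1 for the full proof. ∎

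The invariance of $\mu$ is an average-payoff, state-by-state counterpart of the conservation law of Geng et al. [2026]. The joint measure $\Lambda$ allows us to follow learning along the realized play.

### 4.2 Transitivity of the State-Wise Flows

Let $\mathcal G$ be the group generated by the maps $\phi_s^t$, for $s\in\mathcal S$ and $t\in\mathbb R$. Without memory, its orbits lie in the level sets of $D_{\rm KL}$. With memory, one orbit fills almost the whole space.

**Theorem 2** (Transitivity). *Under Assumption 1 and for every $n\ge1$, there is a real algebraic subset $\mathcal X\subset\mathcal Z$ of codimension at least two such that $\mathcal Z\setminus\mathcal X$ lies in a single orbit of $\mathcal G$.*

*Proof Sketch.* Learning at $s$ affects the other states through one scalar $\kappa_s$. Where this scalar vanishes, Lie brackets give every direction in block $s$. It follows that generic orbits are open. An algebraic wall between two such orbits is excluded by the eigenvalues of $E_s$ at pure strategies. See Appendix A.2. ∎

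Thus, a continuous function conserved by all the state-wise flows is constant. This also has a consequence for the deterministic dynamics. Any $C^1$ function on $\mathcal Z$ that is conserved by $\sum_sc_sp_sE_s$ for all learning rates $(c_s)$ near $(1,\dots,1)$ must be constant.

### 4.3 Divergence from Nash Equilibrium

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Lambda)$.

**Theorem 3** (Transient region). *Under Assumption 1 and for every $n\ge1$, there is a nonempty open set $\Omega$ with compact closure in $\mathcal Z$ such that, for all $\eta>0$ and $g\in\mathcal G$, the indicator $\psi$ of $g\Omega\times\mathcal S$ satisfies*
$$\sum_{k\ge0}\langle\psi,\Pi^k\psi\rangle<\infty .$$

*Proof Sketch.* Near a suitable face, $\mathcal G$ contains three maps that act approximately as independent translations of the logarithmic coordinates. Random products of these maps give a flow to infinity with finite energy, as on $\mathbb Z^3$. This flow bounds the Green function of $\Pi$. See Appendix A.3. ∎

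**Theorem 4** (Almost sure divergence). *Under Assumption 1, let $n\ge1$ and $\eta>0$. For every initial profile in $\mathcal Z\setminus\mathcal X$ and every initial state, Algorithm 1 satisfies*
$$\lim_{t\to\infty}D_{\rm KL}(z^*\|z(t))=\infty\qquad\text{almost surely}.$$

*Proof Sketch.* By Theorem 2, the transient sets $g\Omega$ cover almost all of $\mathcal Z$. Hopf's decomposition then gives divergence from almost every profile. Smoothing by the waiting times extends this to every profile outside $\mathcal X$. See Appendix A.4. ∎

The conclusion is a full limit: the strategies eventually leave each compact set of fully mixed profiles and never return to it. Moreover, $\mathcal X$ does not depend on $\eta$, so play may be arbitrarily fast.

An exceptional set is necessary, and it can contain more than the equilibria. Suppose that $U$ is antisymmetric, as in rock-paper-scissors, and that $x^{\cdot|s}=y^{\cdot|s}$ for all $s$. Then $Pu=0$ and $h=u$. Each block follows the memoryless replicator flow, which preserves both this symmetry and $D_{\rm KL}$.

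## 5 Conclusion

This study established a dichotomy for on-line replicator learning in nonconstant zero-sum games with a fully mixed equilibrium. Without memory, the KL divergence is conserved. With any positive common memory length, it tends to infinity almost surely from generic fully mixed initial strategies. The proof needs no repelling force at the equilibrium. Memory preserves an infinite volume while removing the conserved quantity that confined learning to a bounded part of it.

Two questions remain. First, Theorem 4 holds for every $\eta>0$, but it gives no rate and does not imply that almost every trajectory of the averaged Eq. (2) diverges. Second, it does not describe the motion along the boundary. In particular, it does not establish the heteroclinic cycles reported by Fujimoto et al. [2023].

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Fix $s$. Write $z_s=(x,y)$, and let $w$ denote the other blocks. Suppose that $s$ is reachable from every other state, which is a condition on $w$ only.

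For a state $r$, consider the path from $r$ to its first visit to $s$, with both ends included. Let $\ell(r)$ be the expected number of states on this path, and let $\nu(r)$ be the expected sum of $u$ along it. In particular, $\ell(s)=1$ and $\nu(s)=u(s)$. These quantities depend only on $w$. By Cramer's rule, $T_s\ell$ and $T_s\nu$ are polynomials in $w$.

Put $L=x^{\mathsf T}\ell_{[s]}y\ge1$ and $J=x^{\mathsf T}\nu_{[s]}y$. Then
$$p_s=1/L,\qquad T=T_sL,\qquad h=\nu-(J/L)\,\ell. \tag{A1}$$
The first two identities hold because $L$ is the mean return time to $s$. For the third, $f=\nu-(J/L)\ell$ satisfies $f-Pf=u-J/L$. This follows at $r\ne s$ by conditioning on the first step, and at $s$ from $Pf(s)=0$.

Consequently, the field $LE_s$ is
$$\dot x^a=x^a\big(L(\nu_{[s]}y)_a-J(\ell_{[s]}y)_a\big),\qquad 
\dot y^b=-y^b\big(L(\nu_{[s]}^{\mathsf T}x)_b-J(\ell_{[s]}^{\mathsf T}x)_b\big). \tag{A2}$$
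Thus $E_s$ is analytic on the closed block and tangent to its faces. Its flow exists for all times and preserves supports. Irreducibility depends only on supports, so $\phi_s^t$ is a flow on $\mathcal I$. It is analytic in $(t,z)$, including at boundary profiles in $\mathcal I$.

Write X's equation as $\dot x^a=x^aF_a$. Then $F=Cx$, where
$$C_{aa'}=(\nu_{[s]}y)_a(\ell_{[s]}y)_{a'}-(\ell_{[s]}y)_a(\nu_{[s]}y)_{a'}$$
is antisymmetric and independent of $x$. For $\xi_a=\log(x^a/x^{a_0})$, we have $\dot\xi_a=F_a-F_{a_0}$ and $\partial F_{a'}/\partial\xi_a=x^a(C_{a'a}-F_{a'})$. Hence
$$\sum_{a\ne a_0}\frac{\partial\dot\xi_a}{\partial\xi_a}=\sum_ax^a(-F_a-C_{a_0a}+F_{a_0})=-x^{\mathsf T}Cx=0 .$$
The same calculation applies to Y. Therefore $LE_s$ is divergence-free for $d\xi$, which means that $\phi_s^t$ preserves $L\,d\xi$. Since $T_s$ is constant along this flow, it also preserves $\mu=T_sL\,d\xi$ and $\Lambda_s=T_s\mu$.

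It follows that line 2 of Algorithm 1 preserves $\Lambda$ for every $\tau$. Lines 3 and 4 preserve $\Lambda$ because $\Lambda_s=p_sT^2d\xi$ and $pP=p$. ∎

### A.2 Proof of Theorem 2

We first record three facts.

**Variation of $h$.** Let $e_r$ be the indicator of state $r$. Let $v$ be a vector tangent to block $z_r=(x,y)$. Differentiating $(I-P)h=u$ in $\mathcal V$ gives
$$\partial_vh=\partial_v(x^{\mathsf T}Qy)\;\Gamma e_r , \tag{A3}$$
where $Q=h_{[r]}$ is held fixed on the right-hand side. In particular,
$$E_rh=\kappa_r\Gamma e_r,\qquad \kappa_r:=\operatorname{Var}_{a\sim x}(Qy)_a-\operatorname{Var}_{b\sim y}(Q^{\mathsf T}x)_b . \tag{A4}$$
For $r\ne s$, it follows that
$$[E_r,E_s]=\kappa_rR_s(\Gamma e_r)-\kappa_sR_r(\Gamma e_s). \tag{A5}$$
For each $s$, the vectors $\Gamma e_r$ with $r\ne s$ form a basis of $\mathcal V$.

**Constant pure profiles.** Let $z^o$ be the profile that plays the outcome $o$ at every state. It is unichain, and $Pu$ is constant. Thus $h=u$ at $z^o$, so $h_{[r]}$ equals $U$ up to a constant for every $r$.

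**Pure blocks.** For $o=(a_0,b_0)$, define the surjective linear map $\beta_{s,o}:\mathcal V\to\mathbb R^d$ by
$$\beta_{s,o}(f)=\Big(\big(f(os^-)-f(ab_0s^-)\big)_{a\ne a_0},\ \big(f(a_0bs^-)-f(os^-)\big)_{b\ne b_0}\Big).$$
When block $s$ is pure at $o$, the per-capita growth rates of its $d$ unused actions under $E_s$ are $-\beta_{s,o}(h)$.

Let $\mathcal L(z)$ be the span at $z$ of the fields $E_s$ and their iterated Lie brackets. We use the theorem of Nagano [1966]: each orbit of a family of real-analytic vector fields is an immersed submanifold whose tangent space at $z$ is $\mathcal L(z)$.

**Lemma 1** (Generic orbits are open). *There is a nonzero polynomial $\Delta$ such that every $z\in\mathcal Z$ with $\Delta(z)\ne0$ has an open orbit.*

*Proof.* Fix $s$. We first find a point of $\mathcal Z$ at which
$$\kappa_s=0,\qquad E_s\kappa_s\ne0,\qquad \kappa_r\neq0\quad(r\ne s). \tag{A6}$$
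Write $z=z^*+c\,(\delta_r,\epsilon_r)_r$ with small $c>0$. By Eq. (1), $Pu=O(c^2)$, and hence $h=u+\Gamma Pu=u+O(c^2)$. As $c\to0$, in the coordinates $(\delta_r,\epsilon_r)_r$, we obtain
$$E_r\to\big(\operatorname{diag}(x^*)U\epsilon_r,\ -\operatorname{diag}(y^*)U^{\mathsf T}\delta_r\big),$$
$$\kappa_r/c^2\to\sum_ax^{*a}(U\epsilon_r)_a^2-\sum_by^{*b}(U^{\mathsf T}\delta_r)_b^2 .$$
By analyticity, both limits hold in $C^1$ on compact sets.

Let $\omega>0$ be a singular value of $\operatorname{diag}(x^*)^{1/2}U\operatorname{diag}(y^*)^{1/2}$. Rescaling its singular vectors gives $\bar\delta$ and $\bar\epsilon$ with
$$\operatorname{diag}(x^*)U\bar\epsilon=\omega\bar\delta,\qquad \operatorname{diag}(y^*)U^{\mathsf T}\bar\delta=\omega\bar\epsilon,\qquad \bar\delta^{\mathsf T}U\bar\epsilon=\omega .$$
The entries of each vector sum to zero by Eq. (1). At $(\delta_r,\epsilon_r)=(\alpha_1\bar\delta,\alpha_2\bar\epsilon)$, the limit of $\kappa_r/c^2$ is $\omega^2(\alpha_2^2-\alpha_1^2)$, and the limit of $E_r\kappa_r/c^2$ is $-4\omega^3\alpha_1\alpha_2$. Put every block $r\neq s$ at $(\alpha_1,\alpha_2)=(1,0)$, and let block $s$ range over $\{1\}\times[1/2,2]$. For small $c$, the intermediate value theorem gives (A6).

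Let $\mathcal T_s$ be the tangent space of block $s$. At any point satisfying (A6), Eq. (A5) shows that $\mathcal L$ contains $R_s(f)$ for all $f\in\mathcal V$. Matrices of the form $f_{[s]}(a,b)=f'(a)+f''(b)$ already give all of $\mathcal T_s$. Hence $\mathcal L\supset\mathcal T_s$ at such points.

We next extend this inclusion to an open set. Let $q$ be the maximum of $\dim\mathcal L$ on $\mathcal Z$. It is attained on an open dense set, which is $\mathcal G$-invariant by Nagano's theorem. The points satisfying (A6) form a hypersurface $\Sigma$ transverse to $E_s$. The flow of $E_s$ through $\Sigma$ sweeps out an open set, so $\Sigma$ contains a point of rank $q$. Near this point, Frobenius' theorem gives a smooth map $\Phi$ with $\ker d\Phi=\mathcal L$.

Use local coordinates $(w,\theta,t)$, where $w$ denotes the other blocks, $\theta$ parametrizes $\Sigma$ for fixed $w$, and $t$ is the flow time of $E_s$ from $\Sigma$. The map $\Phi$ is independent of $t$. Also, $\partial_\theta\Phi=0$ at $t=0$, because $\mathcal L\supset\mathcal T_s$ on $\Sigma$. Thus $\Phi$ depends only on $w$, and $\mathcal L\supset\mathcal T_s$ on an open set.

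Consider the minors of order $q+1$ formed from $q$ fields or iterated brackets and one constant vector of $\mathcal T_s$. They are rational functions that vanish on this open set, so they vanish identically. Hence $\mathcal L\supset\mathcal T_s$ at every point of rank $q$. Since $s$ was arbitrary, $q=\dim\mathcal Z$. Take for $\Delta$ the numerator of a nonzero determinant of $q$ fields or brackets. ∎

By Eqs. (A1) and (A2), $W_s:=T_sTE_s$ is a polynomial vector field, of degree at most four in block $s$. The next lemma uses the classical method of testing invariant polynomials at singular points; see Moulin Ollagnier et al. [1995].

**Lemma 2** (No invariant wall). *Let $G$ be an irreducible real polynomial in affine coordinates on $\mathcal Z$. Suppose that $G$ depends on block $s$ and is not a constant multiple of any $x^{a|s}$ or $y^{b|s}$. Then $G$ does not divide $W_sG$.*

*Proof.* Fix a vertex $o$ of block $s$. Use the probabilities $\epsilon_1,\dots,\epsilon_d$ of the unused actions as coordinates of the block, and let $w$ denote the other blocks. Then
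$$W_s=\sum_j\epsilon_j\big(\lambda_j(w)+O(\epsilon)\big)\frac{\partial}{\partial\epsilon_j},\qquad \lambda=-T_sT\,\beta_{s,o}(h)\big|_{\epsilon=0}.$$

*Step 1: the functions $\lambda_j$ are linearly independent over $\mathbb R$.* Keep block $s$ at $o$, and let $w$ be fully mixed. Suppose that $h$ did not depend on some block $r\neq s$. Then $Q=h_{[r]}$ would be independent of $z_r=(x,y)$. By Eq. (A3), $x^{\mathsf T}Qy$ would be constant on the block, so all entries of $Q$ would be equal. This is false near $z^o$, where $Q$ is close to $U$ modulo constants.

Therefore, at generic $w$, the range of the derivative of $w\mapsto h$ contains every $\Gamma e_r$ with $r\ne s$, and so equals $\mathcal V$. The image of $w\mapsto\beta_{s,o}(h)$ has nonempty interior. Since $T_sT>0$, the claim follows.

*Step 2: behavior at the vertices.* Suppose that $W_sG=HG$ for a polynomial $H$. Expand $G=\sum_\alpha c_\alpha(w)\epsilon^\alpha$. Let $\alpha$ be minimal, in the componentwise order, among the exponents with $c_\alpha\ne0$. Comparing coefficients of $\epsilon^\alpha$ gives
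$$\alpha\cdot\lambda(w)=H(0,w). \tag{A7}$$
By Step 1, there is only one minimal exponent. Thus $\epsilon^\alpha$ divides $G$, and our hypothesis forces $\alpha=0$. Hence, at every vertex of the block, $G$ restricts to a nonzero polynomial in $w$, and $H$ restricts to zero.

*Step 3: $H=0$.* Write $z_s=(x,y)$, and fix $y$ at a pure action. On this face, $W_s$ is tangent and has degree at most two in $x$, while $G$ is nonzero. Thus $H$ is affine in $x$ on the face. It vanishes at the vertices, so it vanishes on the face. By symmetry, $H$ also vanishes whenever $x$ is pure.

The total degree of $H$ in $(x,y)$ is at most three. Expand $H$ in monomials of $x$. Each coefficient vanishes at all pure $y$. For monomials of degree at least two, the coefficient is affine in $y$ and is therefore zero. So $H$ is affine in $x$. Since it vanishes at all pure $x$, we get $H=0$.

*Step 4.* The polynomial $G-G(0,w)$ is nonzero and is annihilated by $W_s$. The comparison leading to Eq. (A7) gives $\alpha\cdot\lambda=0$ for any of its minimal exponents $\alpha$. Such an exponent is nonzero, contradicting Step 1. ∎

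To finish the proof of Theorem 2, let $G$ be the product of the distinct irreducible factors of $\Delta$, omitting those that are multiples of action probabilities. Define
$$\mathcal X=\{z\in\mathcal Z:\ G(z)=0\ \text{and}\ W_sG(z)=0\ \text{for all }s\}.$$
By Lemma 2, each irreducible factor of $G$ is coprime to some $W_sG$. Thus $\mathcal X$ has codimension at least two, and $\mathcal Z\setminus\mathcal X$ is connected.

Every point of $\mathcal Z\setminus\mathcal X$ either satisfies $G\ne0$ or is moved into $\{G\ne0\}$ by one of the flows. By Lemma 1, its orbit is open. A connected set covered by disjoint open orbits lies in one of them. ∎

### A.3 Proof of Theorem 3

We adapt the finite-energy criterion of Lyons [1983] and the urn construction of Levin and Peres [2010]. Bounding a nonreversible chain through its symmetric Dirichlet form is also a known technique; see Gaudillière and Landim [2014]. Below, $C$ denotes finite constants that may change from line to line.

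Let $i_1,i_2,\dots\in\{1,2,3\}$ be the draws from Pólya's urn. The urn starts with one ball of each color, and each drawn ball is returned with another of its color. After $j$ draws, the vector of color counts is uniform on the $\binom{j+2}2$ nonnegative integer triples with sum $j$.

**Lemma 3** (Three directions of escape). *There are $g_1,g_2,g_3\in\mathcal G$, a nonempty open set $\Omega$ with compact closure in $\mathcal Z$, and a compact set $\mathcal K\subset\mathcal I$ with the following properties. All the sets $\Omega_j=g_{i_j}\cdots g_{i_1}\Omega$, for $j\geq 0$, lie in $\mathcal K$. The functions $\rho_j(z)=\Pr[z\in\Omega_j]$ satisfy $\rho:=\sum_{j\ge0}\rho_j\in L^2(\mu)$.*

*Proof.* By Eq. (1), we can choose distinct outcomes $o=(a_0,b_0)$, $o_1=(a_0,b_1)$ and $o_2=(a_1,b_1)$ whose payoffs are nonzero and alternate in sign. For $i=1,2$, let $s_i$ be the state consisting of $n$ copies of $o_i$. Call the other states *free*.

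Let $\mathcal F$ be the face on which $s_1$ and $s_2$ play $o$, while the free blocks $w$ are fully mixed. Its profiles are irreducible. Indeed, $o$ can be played $n$ times from any state. Afterwards, any state can be spelled out in $n$ rounds, because the intermediate states contain $o$ and are therefore free.

For a free state $r$, the function $\kappa_r$ does not vanish identically on $\mathcal F$. To see this, start from $z^o$ and let Y play $b_1$ with small positive probability at $r$. Since $U(o)\ne U(o_1)$, Eq. (A4) gives $\kappa_r<0$. This inequality persists at nearby points of $\mathcal F$. By rationality, we can choose $w_0\in\mathcal F$ with $\kappa_r(w_0)\ne0$ for every free $r$.

Consider the linear span of the vectors $h(\phi_r^\sigma w_0)$, over free $r$ and $\sigma\in\mathbb R$. It contains $\Gamma u$. By Eq. (A4), it also contains $\Gamma e_r$ for every free $r$. Since $u(s_1)\ne u(s_2)$, the span is all of $\mathcal V$.

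Near $\mathcal F$, use coordinates $(\zeta,w)$. Here $\zeta\in\mathbb R^{2d}$ lists, in blocks $s_1$ and $s_2$, the log-ratios of the probability of each player's action in $o$ to the probabilities of that player's other actions. The variables $e^{-\zeta}$ are analytic coordinates that vanish on $\mathcal F$. For free $r$, consider $g=\phi_r^{-\sigma}\phi_{s_i}^\tau\phi_r^\sigma$. By smooth dependence of the flows on these coordinates,
$$g(\zeta,w)=(\zeta+v(w),\,w)+O(e^{-\min\zeta}) \tag{A8}$$
as $\min\zeta\to\infty$, locally uniformly in $w$. The smooth function $v(w)$ equals $\tau\beta_{s_i,o}(h(\phi_r^\sigma w))$, evaluated on $\mathcal F$, in the coordinates of $s_i$. It is zero in the remaining $d$ coordinates.

Compositions of these maps again have the form (A8), and their translation vectors add. The spanning property above shows that any vector in $\mathbb R^{2d}$ is the translation at $w_0$ of some composition. Since $2d\ge4$, we can choose $g_1,g_2,g_3$ whose translations $v_1,v_2,v_3$ are linearly independent at $w_0$ and have all entries in $(2,3)$. These properties persist on a closed ball $\mathcal W\subset\mathcal F$ around $w_0$.

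Let $\Omega$ be the product of $(M,M+1)^{2d}$ and the concentric open ball of half the radius. Take $M$ large. For any starting point in $\Omega$ and any sequence of the three maps, induction using (A8) shows that the iterates $(\zeta_j,w_j)$ satisfy
$$\min\zeta_j\ge M+j,\qquad |w_{j+1}-w_j|\le Ce^{-M-j},\qquad w_j\in\mathcal W,$$
with $C$ independent of $M$. Fix such an $M$. Then all $\Omega_j$ lie in the compact set
$$\mathcal K=\{\zeta\in[M,\infty]^{2d},\ w\in\mathcal W\}\subset\mathcal I.$$

Let $k_i$ be the number of uses of $g_i$ among the first $j$ steps. The errors in (A8) are summable, and $\sum_{l<j}|w_l-w_j|\le C$. Hence
$$\Big|\zeta_j-\sum_{i=1}^3k_iv_i(w_j)\Big|\le C .$$
The vectors $v_i$ are uniformly independent on $\mathcal W$. Thus, for a given $z$, the event $z\in\Omega_j$ confines $(k_1,k_2,k_3)$ to a set of at most $C$ triples that depends only on $z$.

It follows that $\rho_j(z)\le C(j+1)^{-2}$. Since $j=k_1+k_2+k_3$, it also follows that $\rho_j(z)\ne0$ for at most $C$ values of $j$. Finally, $\int\rho_j\,d\mu=\mu(\Omega)$ by Theorem 1. Therefore
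$$\int\rho^2d\mu\le C\sum_j\int\rho_j^2\,d\mu\le C\mu(\Omega)\sum_j(j+1)^{-2}<\infty. \qquad ∎$$

By invariance of $\Lambda$, the operator $\Pi$ is a contraction on both $L^1(\Lambda)$ and $L^2(\Lambda)$. For $f\in L^2(\Lambda)$, write $f_s=f(\cdot,s)$ and $\mathcal E(f)=\langle f,f-\Pi f\rangle$. Integrals over subsets of $\mathcal I$ are taken over their intersection with $\mathcal Z$.

**Lemma 4** (Energy comparison). *For every compact $\mathcal K\subset\mathcal I$ and $g\in\mathcal G$, there is $C=C(\mathcal K,g,\eta)$ such that*
$$\int_{\mathcal K}|f_s\circ g-f_r|^2d\mu\le C\,\mathcal E(f)$$
*for all states $s,r$ and all $f\in L^2(\Lambda)$.*

*Proof.* Let $\|\cdot\|_s$ be the norm of $L^2(\Lambda_s)$. Define $A_s(\tau)\ge0$ by
$$A_s(\tau)^2=\sum_r\int|f_s\circ\phi_s^{-\tau}-f_r|^2P(s,r)\,d\Lambda_s .$$
By invariance, $2\mathcal E(f)$ is the $\Lambda$-integral of the expected squared change of $f$ in one step. Changing variables by $\phi_s^\tau$ gives
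$$2\mathcal E(f)=\sum_s\int_0^\infty\eta^{-1}e^{-\tau/\eta}A_s(\tau)^2d\tau .$$
For $\sigma,\tau\ge0$, invariance of $\Lambda_s$ and the triangle inequality give
$$\|f_s\circ\phi_s^{\pm\sigma}-f_s\|_s=\|f_s\circ\phi_s^{-\tau-\sigma}-f_s\circ\phi_s^{-\tau}\|_s\le A_s(\tau+\sigma)+A_s(\tau).$$
Averaging over $\tau\in[0,1]$, we obtain
$$\|f_s\circ\phi_s^{\pm\sigma}-f_s\|_s\le C\sqrt{\mathcal E(f)}, \tag{A9}$$
locally uniformly in $\sigma$. Averaging $A_s(0)\le A_s(\tau)+\|f_s\circ\phi_s^{-\tau}-f_s\|_s$ in the same way gives $A_s(0)\le C\sqrt{\mathcal E(f)}$.

On $\mathcal K$, every $T_s$ is bounded away from zero, so $\mu\le C\Lambda_s$ there. Irreducibility and compactness also give the pointwise bound
$$\max_{s,r}|f_s-f_r|^2\le C\sum_{s,r}P(s,r)|f_s-f_r|^2\quad\text{on }\mathcal K.$$
Together with the bound on $A_s(0)$, this proves the lemma when $g$ is the identity.

For $g=\phi_{s'}^{\pm\sigma}$, write
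$$f_s\circ g-f_r=(f_s-f_{s'})\circ g+(f_{s'}\circ g-f_{s'})+(f_{s'}-f_r).$$
The middle term is controlled by (A9). The others are controlled by the identity case, since $g$ preserves $\mu$ and $g\mathcal K$ is compact in $\mathcal I$. A general $g$ follows by telescoping over its finitely many factors. ∎

We now combine the lemmas. Fix $f\in L^2(\Lambda)$ and a state $s$, and put $F=f_s$. Since each $g_i$ preserves $\mu$,
$$\int_{\Omega_j}|F|\,d\mu-\int_{\Omega_{j+1}}|F|\,d\mu\le\sum_{i=1}^3\int_{\Omega_j}|F\circ g_i-F|\,d\mu .$$
Sum over $j<l$ and take the expectation over the urn:
$$\int_\Omega|F|\,d\mu\le\sum_{i=1}^3\int_{\mathcal K}|F\circ g_i-F|\,\rho\,d\mu+\int_{\mathcal K}|F|\,\rho_l\,d\mu .$$
The last term tends to zero as $l\to\infty$, because $F\in L^2(\mathcal K,\mu)$ and $\rho_l\to0$ in $L^2(\mu)$. The Cauchy–Schwarz inequality and Lemmas 3 and 4 give $\int_\Omega|F|\,d\mu\le C\sqrt{\mathcal E(f)}$.

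For $g\in\mathcal G$, the integrals of $|F|$ over $g\Omega$ and $\Omega$ differ by at most $\int_\Omega|F\circ g-F|\,d\mu$. By Lemma 4, the same bound therefore holds over $g\Omega$. Since each $T_s$ is bounded, we conclude that
$$\langle\psi,f\rangle^2\le C\,\mathcal E(f)\qquad\text{for all }f\in L^2(\Lambda). \tag{A10}$$

Finally, take $f=\sum_{k\ge0}\gamma^k\Pi^k\psi$ with $0<\gamma<1$. Then
$$\langle\psi,f\rangle=\langle f-\gamma\Pi f,f\rangle\ge\gamma\,\mathcal E(f).$$
By (A10), $\langle\psi,f\rangle\le C/\gamma$. Letting $\gamma\uparrow1$ proves the theorem. ∎

### A.4 Proof of Theorem 4

We say that the chain *escapes* if $z^{(k)}$ visits each compact subset of $\mathcal Z$ only finitely often.

*Step 1: almost every initial profile.* We use Hopf's decomposition for a positive contraction $\Pi$ on $L^1$ of a $\sigma$-finite measure [Krengel, 1985, Section 3.1]. It provides a measurable set $\mathcal C$ such that, for every integrable $\psi\ge0$, the sum $\sum_k\Pi^k\psi$ is zero or infinite almost everywhere on $\mathcal C$, and finite almost everywhere outside $\mathcal C$.

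For $\psi$ as in Theorem 3, this sum is positive and finite almost everywhere on $g\Omega\times\mathcal S$. Thus $\mathcal C$ meets that set in measure zero. The open set $\Omega$ meets $\mathcal Z\setminus\mathcal X$, so Theorem 2 shows that the open sets $g\Omega$ cover $\mathcal Z\setminus\mathcal X$. Countably many of them suffice. Hence $\mathcal C$ is null.

Apply the decomposition to the indicators of a compact exhaustion of $\mathcal Z\times\mathcal S$. The corresponding sums are expected numbers of visits. We obtain a Lebesgue-null Borel set $\mathcal N\subset\mathcal Z$ such that the chain almost surely escapes from every profile outside $\mathcal N$ and every state.

*Step 2: every initial profile outside $\mathcal X$.* We use a smoothing argument from the theory of randomly switched flows [Bakhtin and Hurth, 2012; Agazzi et al., 2023]. Fix $z^{(0)}\in\mathcal Z\setminus\mathcal X$. For a finite sequence of states $\mathbf r=(r_1,\dots,r_l)$, define the analytic map
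$$\Psi_{\mathbf r}(t_1,\dots,t_l)=\phi_{r_l}^{t_l}\cdots\phi_{r_1}^{t_1}z^{(0)}$$
on $\mathbb R^l$. The images of these countably many maps cover $\mathcal Z\setminus\mathcal X$. By Sard's theorem, one of them has a surjective derivative at some point. Fix such an $\mathbf r$.

Suppose that $\mathbf s$ contains $\mathbf r$ as a subsequence. Setting the additional times to zero shows that $\Psi_{\mathbf s}$ also has a surjective derivative somewhere. By analyticity, it is a submersion almost everywhere. Hence $\Psi_{\mathbf s}^{-1}(\mathcal N)$ is null.

Let $k^*$ be the first $k$ such that $(s^{(0)},\dots,s^{(k-1)})$ contains $\mathbf r$ as a subsequence. The waiting times have a joint density, and there are countably many finite state sequences. Therefore $z^{(k^*)}\notin\mathcal N$ almost surely on $\{k^*<\infty\}$. By Step 1 and the strong Markov property, the chain almost surely escapes on this event.

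Now fix a compact set $\mathcal K\subset\mathcal Z$. From any point of $\mathcal K\times\mathcal S$, consider the event that the next $nl$ waiting times are at most one and the outcomes spell out $r_1,\dots,r_l$ in turn. During these rounds, the profile stays in a fixed compact subset of $\mathcal Z$. The probability of this event is therefore bounded away from zero. By Lévy's zero–one law, infinitely many visits to $\mathcal K$ imply $k^*<\infty$ almost surely. Thus the chain also escapes almost surely on $\{k^*=\infty\}$.

*Step 3: continuous time.* For compact $\mathcal K\subset\mathcal Z$, let
$$\mathcal K'=\{\phi_s^tz:\ z\in\mathcal K,\ s\in\mathcal S,\ 0\le t\le1\},$$
which is again compact in $\mathcal Z$. At any stopping time with $z(t)\in\mathcal K$, the next round occurs within one time unit with conditional probability $1-e^{-1/\eta}$. In that case, the chain visits $\mathcal K'$.

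If $z(t)$ returns to $\mathcal K$ at arbitrarily large times, apply this observation at successive return times spaced at least two units apart. By the conditional Borel–Cantelli lemma, the chain then almost surely visits $\mathcal K'$ infinitely often. By Step 2, this has probability zero.

Hence $z(t)$ almost surely leaves every compact subset of $\mathcal Z$ forever. Since the sublevel sets of $D_{\rm KL}(z^*\|\cdot)$ are compact, $D_{\rm KL}(z^*\|z(t))\to\infty$ almost surely. ∎
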